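# A SHORT PROOF OF STRAWDERMAN'S MINIMAXITY THEOREM FOR GENERAL QUADRATIC LOSS

Claude

*Autonomous unpublished manuscript*

We observe $X\sim N_p(\theta,\Sigma)$ and estimate $\theta$ under the loss $(d-\theta)'Q(d-\theta)$, with $\Sigma$ and $Q$ known and positive definite. Strawderman (2003) constructed minimax estimators for this problem from sufficiently regular marginals with superharmonic square root, and in particular from the hierarchical priors of Fourdrinier, Strawderman and Wells. We give a short, self-contained proof of his theorem, including the result on hierarchical priors that he quotes. It uses one integration by parts in the mixing variable and one in the observation. It needs no diagonalization, no likelihood ratio argument and no evaluation of boundary terms. It also replaces the conditions on the mixing density by a single weaker inequality, together with finiteness of the marginal.

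*AMS subject classifications:* 62C20, 62C15, 62C10.
*Keywords and phrases:* minimax estimation, hierarchical prior, superharmonic function, quadratic loss.

## 1. Introduction

Suppose $X\sim N_p(\theta,\Sigma)$ and $L(\theta,d)=(d-\theta)'Q(d-\theta)$, where $\Sigma$ and $Q$ are known positive definite matrices. Write $R(\theta,\delta)$ for the risk of an estimator $\delta$.

Theorem 3.2 of Strawderman (2003) gives pseudo-Bayes, hierarchical Bayes and multiple shrinkage minimax estimators for diagonal $\Sigma$ and $Q$, and Section 4 of that paper carries them to the general case. The argument passes through Stein's (1981) risk formula, a weighted version of it, a rescaling lemma and a simultaneous diagonalization. The hardest step, superharmonicity of the square root of the hierarchical marginal, is quoted from Fourdrinier, Strawderman and Wells (1998) (FSW). Our aim is to prove the whole theorem, this step included, as directly as possible.

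Section 2 proves the superharmonicity. Section 3 proves the theorem for general $\Sigma$ and $Q$. Section 4 is a supplement, which proves the admissibility asserted for power mixing densities in Strawderman's Example 4.1(b).

A *pseudo-marginal* is a function $m$ on $R^p$ that is positive and twice differentiable, except possibly on a closed null set (to allow poles). As in Strawderman's paper, we require $g=\nabla m/m$ to be weakly differentiable, and *superharmonic* means that the Laplacian $\nabla^2$ is nonpositive. His further assumption $E\|g\|^2<\infty$ will not be needed. By the chain rule,

$$4\,\frac{\nabla^2\sqrt m}{\sqrt m}=2\,\frac{\nabla^2m}{m}-\|g\|^2=2\nabla\cdot g+\|g\|^2.\tag{1.1}$$

The closest earlier work is FSW, from which we take the idea of integrating by parts in the mixing variable. They treat two ratios of moments separately, compare the resulting boundary terms, and finish with a monotone likelihood ratio argument. Similar steps appear in Fourdrinier, Strawderman and Wells (2025, Section 4.2.2) and in Maruyama and Matsuda (2023), who treat U-shaped densities not covered here. Bhagwat, Strawderman and George (2026, Lemma 6) also use endpoint conditions and likelihood ratios. Our change of variables is implicit in Berger (1976), and in the diagonal case it is Strawderman's. The multiple shrinkage argument is due to George (1986).

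The main new step is the choice of the multiplier $\lambda(2\lambda-\mu)$ in Theorem 2.1, where $\lambda$ is the mixing variable and $\mu$ is its posterior mean. It produces the whole Laplacian at once, and its single change of sign deals with both endpoints and with the condition on the mixing density.

## 2. The case $\Sigma=Q=I$

Under the prior $\theta\mid\lambda\sim N_p(0,(\lambda^{-1}-1)I)$, with a possibly improper mixing density $h$ on $(0,1)$, the marginal density is proportional to

$$m_h(y)=\int_0^1\lambda^{p/2}e^{-\lambda\|y\|^2/2}h(\lambda)\,d\lambda .$$

If $m_h(0)<\infty$, this function is smooth and may be differentiated under the integral sign.

**Theorem 2.1.** *Let $h$ be positive and differentiable on $(0,1)$, and put*

$$k(\lambda)=\frac{p-6}{2}-\frac{\lambda h'(\lambda)}{h(\lambda)}.$$

(a) *The function $\sqrt{m_h}$ is superharmonic provided $m_h(0)<\infty$ and*

$$k(\lambda)\le 2k(t)\qquad\text{for }0<\lambda\le t<1.\tag{2.1}$$

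(b) *Both hypotheses in (a) follow from the FSW conditions, which are as follows: $\lambda h'/h=\ell_1+\ell_2$, where $\ell_1\le A$ is nonincreasing, $0\le\ell_2\le B$ and $A/2+B\le(p-6)/4$; $\lambda^{p/2}h(\lambda)\to0$ as $\lambda\to0$; and $h$ has a finite limit at $1$.*

*Proof.* (a) Fix $y$ and put $s=\|y\|^2/2$. Let $E$ denote expectation under the posterior density

$$w(\lambda)=\lambda^{p/2}e^{-\lambda s}h(\lambda)/m_h(y),$$

and let $\mu=E\lambda\in(0,1)$. Then $\nabla m_h/m_h=-\mu y$ and $\nabla^2m_h/m_h=2sE\lambda^2-p\mu$. By (1.1), we must show that

$$p\mu-sE[\lambda(2\lambda-\mu)]\ge0.\tag{2.2}$$

Taking $t=\lambda$ in (2.1) gives $k\ge0$. Let $\kappa=\inf_{t\ge\mu/2}k(t)$. Then $k\ge\kappa$ to the right of $\mu/2$, and $k\le2\kappa$ to the left. So $(2\lambda-\mu)k(\lambda)$ is at least $\kappa(2\lambda-\mu)$ on the right and at least $\kappa(4\lambda-2\mu)$ on the left. In both cases

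$$(2\lambda-\mu)k(\lambda)\ge2\kappa(\lambda-\mu).\tag{2.3}$$

Now let $F(\lambda)=\lambda(2\lambda-\mu)w(\lambda)$. Since $(\lambda w)'=(p-2-s\lambda-k)w$, inequality (2.3) gives

$$F'(\lambda)\le\big[\,2\lambda+(2\lambda-\mu)(p-2-s\lambda)-2\kappa(\lambda-\mu)\,\big]\,w(\lambda).$$

Integrate over $[\varepsilon,1-\varepsilon]$ with $\varepsilon<\mu/2$. On this interval $F'$ is bounded, because $0\le k\le 2k(1-\varepsilon)$. The left side gives $F(1-\varepsilon)-F(\varepsilon)$, which is positive since $F$ has the sign of $2\lambda-\mu$. As $\varepsilon\to0$, the integral of the right side tends to

$$2\mu+(p-2)\mu-sE[\lambda(2\lambda-\mu)].$$

This proves (2.2).

(b) The endpoint conditions make $\lambda^{p/2}h$ bounded, so $m_h(0)<\infty$. For $\lambda\le t$,

$$2k(t)-k(\lambda)\ge\frac{p-6}{2}-2\ell_1(t)+\ell_1(\lambda)-2B\ge\frac{p-6}{2}-A-2B\ge0.\qquad\square$$

**Note.** Comparison at a change of sign, as in (2.3), is the familiar device behind Chebyshev's covariance inequality. The proof also applies when $h$ is only locally absolutely continuous and the formula for $k$ holds almost everywhere.

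**Example 2.1.** The hypotheses of (a) are strictly weaker than those of FSW. For $p\ge3$ take $h(\lambda)=\lambda^{(p-6)/2}e^{\lambda^2-3\lambda}$, so that $m_h(0)<\infty$ and $k(\lambda)=3\lambda-2\lambda^2$. This $k$ increases from $0$ to $9/8$ and then decreases to $1$, so (2.1) holds. The FSW conditions imply $k\ge B$. Here they would force $B=0$, and then $k$ would be nondecreasing.

## 3. Results for general $\Sigma$ and $Q$

Put $T=Q^{-1/2}\Sigma^{-1}$, so that $T(\Sigma Q\Sigma)T'=I$. To a pseudo-marginal $m$ we attach the pseudo-Bayes estimator

$$\delta_m(X)=X+\Sigma\,\frac{\nabla_X[m(TX)]}{m(TX)}=X+Q^{-1/2}g(TX).\tag{3.1}$$

If a prior gives $X$ a finite marginal density proportional to $m(Tx)$, differentiation under the integral sign shows that (3.1) is the posterior mean (Brown, 1971). It is then the proper or generalized Bayes estimator.

The following is Strawderman's theorem, stated directly for general matrices.

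**Theorem 3.1.** *Let $\Sigma$ and $Q$ be positive definite, and let $m$ be a pseudo-marginal.*

(a) *If $\sqrt m$ is superharmonic, then $\delta_m$ is minimax. If, in addition, $m$ is the marginal of a proper (generalized) prior in the problem $\Sigma=Q=I$, and $\Sigma Q\Sigma-\Sigma$ is nonnegative definite, then $\delta_m$ is proper (generalized) Bayes.*

(b) *If $m(y)=\eta(\|y\|^2)$ and $\sqrt m$ is superharmonic, then*

$$X+\frac{2\eta'(X'\Sigma^{-1}Q^{-1}\Sigma^{-1}X)}{\eta(X'\Sigma^{-1}Q^{-1}\Sigma^{-1}X)}\,Q^{-1}\Sigma^{-1}X$$

*is minimax.*

(c) *Consider the prior*

$$\theta\mid\lambda\sim N_p(0,A_\lambda),\qquad A_\lambda=\frac c\lambda\,\Sigma Q\Sigma-\Sigma,\qquad\lambda\sim h,\quad 0<\lambda<1,$$

*where $c$ is large enough that $A_1$ is nonnegative definite. Its Bayes estimator is minimax if $h$ satisfies the FSW conditions or the hypotheses of Theorem 2.1(a). More generally, it is minimax for any mixing distribution for which $m_h$ is finite and $\sqrt{m_h}$ is superharmonic. It is proper Bayes when $h$ is integrable.*

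(d) *If $m=m_1+\dots+m_J$ with each $m_i$ superharmonic, then*

$$X+\Sigma\,\frac{\sum_i\nabla_X[m_i(TX)]}{\sum_i m_i(TX)}$$

*is minimax.*

*Proof.* (a) The prior $N_p(0,n\Sigma)$ has Bayes risk $\frac n{n+1}\operatorname{tr}Q\Sigma$, so the minimax risk is at least $\operatorname{tr}Q\Sigma=R(\theta,X)$. It therefore suffices to show that $R(\theta,\delta_m)\le R(\theta,X)$.

Fix $\theta$, and let $\psi$ be the square root of the density of $Y=TX$. Differentiating

$$2\log\psi(Tx)=\text{const}-\tfrac12(x-\theta)'\Sigma^{-1}(x-\theta)$$

and using $T'=\Sigma^{-1}Q^{-1/2}$ gives $Q^{1/2}(X-\theta)=-2\nabla\psi(Y)/\psi(Y)$. Hence, by (3.1),

$$R(\theta,\delta_m)=\int\|\psi g-2\nabla\psi\|^2,\qquad R(\theta,X)=4\int\|\nabla\psi\|^2.\tag{3.2}$$

The matrices now enter only through $\psi$.

By (1.1), $\|g\|^2\le-2\nabla\cdot g$, so $\|g\|^2$ is locally integrable. For smooth $\varphi$ of compact support, expand the square and integrate the cross term $-2g\cdot\nabla(\varphi^2)$ by parts:

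$$\int\|\varphi g-2\nabla\varphi\|^2=4\int\|\nabla\varphi\|^2+\int\varphi^2\big(\|g\|^2+2\nabla\cdot g\big)\le4\int\|\nabla\varphi\|^2.\tag{3.3}$$

Take $\varphi(y)=\chi(y/n)\psi(y)$, where $\chi$ is smooth, has compact support and equals $1$ near $0$. As $n\to\infty$, we have $\varphi\to\psi$ and $\nabla\varphi\to\nabla\psi$, pointwise and in $L^2$. Fatou's lemma and (3.2) give $R(\theta,\delta_m)\le R(\theta,X)$.

For the second assertion, let $\xi$ have the prior whose marginal is $m$, and let $\theta\mid\xi\sim N_p(T^{-1}\xi,\Sigma Q\Sigma-\Sigma)$. Then $TX\mid\xi\sim N_p(\xi,I)$, so the marginal density of $X$ is proportional to $m(Tx)$.

(b) Substitute $g(y)=2\eta'(\|y\|^2)\,y/\eta(\|y\|^2)$ in (3.1).

(c) Replacing $Q$ by $cQ$ only multiplies the loss by $c$, so we may assume $c=1$. Then $X\mid\lambda\sim N_p(0,\Sigma Q\Sigma/\lambda)$, that is, $TX\mid\lambda\sim N_p(0,I/\lambda)$. The marginal density of $X$ is thus proportional to $m_h(Tx)$. Apply Theorem 2.1 and part (a).

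(d) We have $\nabla^2m\le0$, so $\sqrt m$ is superharmonic by (1.1). Apply part (a). $\square$

**Note 1.** Strawderman calls the estimator in (a) proper, generalized or pseudo-Bayes without a matrix condition. It is always pseudo-Bayes, but some condition is needed for it to inherit a true Bayes property from $m$. Take $m=m_h$, $\Sigma=I$ and $Q=qI$, and let $\mu_0$ be the value of $\mu$ at $y=0$. The Jacobian of $\delta_m$ at $0$ is $(1-\mu_0/q)I$, which is negative definite for $q<\mu_0$. The Jacobian of a posterior mean would be a posterior covariance matrix.

**Note 2.** Strawderman also remarks, in his Example 4.1(b) and his summary, that minimaxity for $\Sigma=Q=I$ could serve as the hypothesis. His proof uses superharmonicity, and we do not claim that remark. In fact (c) already covers every $h$ for which its conclusion holds for all $\Sigma$ and $Q$.

To see this, note that for $m=m_h$ both $g$ and $\nabla\cdot g$ are continuous and of polynomial growth. The equality in (3.3) therefore passes to the limit. With $\Sigma=I$, $Q=qI$ and $\theta=\sqrt q\,y$, it reads

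$$R(\theta,\delta_m)-R(\theta,X)=4E\big[(\nabla^2\sqrt m/\sqrt m)(Y)\big],\qquad Y\sim N_p(y,I/q).$$

Minimaxity for all large $q$ then forces $\nabla^2\sqrt m(y)\le0$.

**Example 3.1** (Strawderman, 1971; Berger, 1976). Let $p\ge3$ and $h(\lambda)=\lambda^{-a}$ with $(6-p)/2\le a\le2$. Then $m_h(0)<\infty$ and $k$ is a nonnegative constant. The estimator in (c) is therefore minimax, and it is proper Bayes when $a<1$.

## 4. Admissibility in the case $h(\lambda)=\lambda^{-a}$

Admissibility is not part of Theorem 3.1, but Strawderman records it for Example 3.1, relying on Brown (1971). For completeness we prove this known fact directly. We use Blyth's (1951) method, in the manner of Brown and Hwang (1982) and Maruyama and Strawderman (2021).

**Theorem 4.1.** *For $p\ge3$ and $(6-p)/2\le a\le2$, the estimator $\delta$ of Example 3.1 is admissible.*

*Proof.* Again assume $c=1$. Put $r_n(\lambda)=\max(0,1+n^{-1}\log\lambda)$. The densities $r_n^2h$ are integrable and increase to $h$. Let $\pi_n$ and $\delta_n$ be the corresponding priors and Bayes estimators. Define $m_n,w_n,\mu_n,E_n$ from $r_n^2h$ as in Section 2, with $s=\|y\|^2/2$. Since $\delta_n$ is the posterior mean and $Q^{1/2}(\delta-\delta_n)=(\mu_n-\mu)Y$,

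$$\Delta_n=\int[R(\theta,\delta)-R(\theta,\delta_n)]\,d\pi_n=2(2\pi)^{-p/2}\int s(\mu_n-\mu)^2m_n\,dy.$$

Integrating $(\lambda w_n)'$ and $(\lambda w)'$ over $(0,1)$ and subtracting gives

$$s(\mu_n-\mu)=\frac2nE_n[r_n^{-1}]-e^{-s}\Big(\frac1{m_n}-\frac1{m_h}\Big).$$

By the Cauchy–Schwarz inequality,

$$s(\mu_n-\mu)^2m_n\le\frac8{n^2s}\int_{e^{-n}}^1\lambda^{p/2-a}e^{-\lambda s}\,d\lambda+\frac{2e^{-2s}}{s\,m_n}\Big(1-\frac{m_n}{m_h}\Big)^2.$$

Because $p\ge3$, the constant $C=\int s^{-1}e^{-s}dy$ is finite. The first term on the right has integral $8Cn^{-2}\int_{e^{-n}}^1\lambda^{1-a}d\lambda\le8C/n$. The integral of the second tends to $0$ by dominated convergence, since $m_n\uparrow m_h$ and $m_n\ge e^{-s}m_1(0)$. Thus $\Delta_n\to0$.

If some $\delta^*$ dominated $\delta$, then by strict convexity $\bar\delta=(\delta+\delta^*)/2$ would have smaller risk than $\delta$ at every $\theta$. For all $n$ we would have

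$$0<\int[R(\theta,\delta)-R(\theta,\bar\delta)]\,d\pi_1\le\int[R(\theta,\delta)-R(\theta,\bar\delta)]\,d\pi_n\le\Delta_n,$$

a contradiction. $\square$

## 5. Summary and Conclusions

Strawderman's minimaxity theorem rests on two observations.

(a) The function $\lambda(2\lambda-\mu)w(\lambda)$ passes from negative to positive values. When the marginal is finite and (2.1) holds, integrating its derivative shows that $\sqrt{m_h}$ is superharmonic. This replaces the FSW theorem.

(b) In the variable $Y=Q^{-1/2}\Sigma^{-1}X$ the risk has the form (3.2), and the comparison (3.3) involves neither $\Sigma$ nor $Q$. This replaces the passage from identity matrices to diagonal ones and then to general ones.
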